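# Optimal Information Delay for a Finite-Memory Supplier: An Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer facing i.i.d. Gaussian demand orders from a supplier who sees no demand data and forecasts from the last $n$ orders. Talwai et al. (2026) introduced this problem and bounded the cost of one family of ARMA policies. We solve it over all stationary linear policies, for every $n\ge1$ and every relative cost weight $\kappa>0$. The optimal policy is unique and is autoregressive of order exactly $n+1$. Up to alternating signs, its first $n$ partial autocorrelations are quotients of Jacobi theta functions. The reason is that the optimality conditions reduce to an integrable recurrence, the McMillan map. The solution also gives the exact asymptotic cost of limited memory. This cost is of order $1/n$ when $\kappa<\sqrt5$ and is exponentially small when $\kappa>\sqrt5$. At $\kappa=\sqrt5$ it is of order $1/n^3$, with a coefficient determined by Halphen's "one-ninth" constant.

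## 1. Introduction

When firms do not share demand data, a supplier must plan production from the orders it has received. The retailer can make those orders easier to forecast by spreading its response to each demand shock over several periods, and it pays for this with a more volatile inventory. How the response should be spread depends on what the supplier can extract from the order stream. A delay that helps a supplier with a long record may be wasted on one with a short record.

This paper asks which ordering policy is best when the supplier keeps only the last $n$ orders. The question comes from Talwai et al. (2026), who added a finite forecasting window to the model of Caldentey et al. (2025). With an unlimited window and a small weight on the retailer's cost, the optimal cost is approached by non-rational filters whose limit is strictly suboptimal. Talwai et al. approximate that limit by ARMA filters and tune their degree to the window. They do not determine the optimal policy for a given window.

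Our first contribution is to find that policy. It is an AR$(n+1)$ rule, so it reaches exactly one period beyond the supplier's memory. Its partial autocorrelations, its group delay and its cost are explicit functions of one real number, the squared nome of a theta function. A scalar equation ties that number to the cost weight.

Second, we show that the joint choice of an ordering rule and a forecasting rule has no spurious solutions. Suppose the retailer minimizes inventory variance plus a fixed multiple of the supplier's mean squared forecast error (MSFE). Then there is only one pair of mutual best responses, and alternating best responses converge to it from any starting point.

Third, we compute what limited memory costs. As the window grows there are three regimes, and we give the exact constant in each. For a fixed window, the optimal forecast error falls only as a power of the group delay, whereas with full memory it falls exponentially.

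## 2. A Two-Tier Supply Chain with a Finite Forecasting Window

We use the model of Talwai et al. (2026, Sections 2 and 5.1). Demand is $D_t=d+\epsilon_t$, where the $\epsilon_t$ are independent standard Gaussian variables. The retailer orders $O_t=d+\sum_{k\ge0}\psi_k\epsilon_{t-k}$, receives the order one period later, and backlogs unmet demand.

We identify a policy with $\psi(z)=\sum_k\psi_kz^k$. Throughout, $\int$ is the average over the unit circle $z=e^{i\theta}$, and $\|\cdot\|$ is the norm of the Hardy space $\mathbb H^2$. The admissible set $\Psi$ consists of the $\psi$ with real coefficients for which $(1-\psi)/(1-z)\in\mathbb H^2$. This forces $\sum_k\psi_k=1$. The retailer's inventory variance is
$$\sigma_{\rm I}^2(\psi)=1+\Big\|\frac{1-\psi}{1-z}\Big\|^2 .$$
The *group delay* of $\psi$ is $\mathcal{GD}(\psi)=\psi'(1)=\sum_kk\psi_k$, when this exists.

The supplier forecasts the next order from the last $n\ge1$ orders. (Talwai et al. index this window by $n-1$.) A forecasting rule is described by its error filter $P\in\mathcal P_n$, where $\mathcal P_n$ is the set of real polynomials of degree at most $n$ with $P(0)=1$. The supplier's MSFE is
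$$\sigma_{{\rm S},n}^2(\psi)=\min_{P\in\mathcal P_n}\|P\psi\|^2 .$$
Each firm's cost is proportional to its standard deviation. With relative weight $\kappa>0$ on the retailer, the problem is
$$\mathcal C_n^*=\inf_{\psi\in\Psi}\ \big\{\kappa\,\sigma_{\rm I}(\psi)+\sigma_{{\rm S},n}(\psi)\big\}.\tag{1}$$
Since $\sigma_{{\rm S},n}(\psi)$ decreases to the full-history forecast error, $\mathcal C_n^*$ decreases to the full-memory optimal cost $\mathcal C^*$.

For a given policy, let $P_k\in\mathcal P_k$ be the best error filter and put $\sigma_k=\|P_k\psi\|$. The Levinson–Durbin recursion (Brockwell and Davis 2006, Section 5.2) states that $P_0=1$ and
$$P_k(z)=P_{k-1}(z)-\alpha_kz^kP_{k-1}(1/z),\qquad \sigma_k^2=(1-\alpha_k^2)\,\sigma_{k-1}^2,\tag{2}$$
where $\alpha_k\in(-1,1)$ is the lag-$k$ *partial autocorrelation* of the orders. Conversely, any $\alpha_1,\dots,\alpha_N\in(-1,1)$ define through (2) an invertible autoregressive policy $\psi=P_N(1)/P_N$ with these partial autocorrelations.

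## 3. Prior Results and Overview of Contributions

The full-memory problem is the benchmark.

**Theorem 1 (Caldentey et al. 2025).** *If $\kappa\ge\sqrt5$, an MA(1) policy attains $\mathcal C^*$. If $\kappa<\sqrt5$, let $\gamma>0$ solve $\kappa^2=(5+2\gamma)e^{-2\gamma}$. Then $\mathcal C^*$ is approached by invertible policies that converge to*
$$\psi^\infty(z)=\frac{1+z}2\exp\Big(\gamma\,\frac{z-1}{1+z}\Big).$$

Talwai et al. (2026) show that $\mathcal{GD}(\psi^\infty)=(1+\gamma)/2$ and construct ARMA policies with the same group delay. Choosing the degree of order $(n/\log n)^{1/3}$, their Proposition 3 gives
$$\mathcal C_n^*-\mathcal C^*=O\big((\log n/n)^{1/3}\big).\tag{3}$$
Later work has enlarged the class of demand processes. Caldentey et al. (2026) prove a constant-factor guarantee for binomial smoothing. Wen, Hurvich and Zhang (2026) find the inventory–forecast frontier for MA(1) and AR(1) demand. In both models the supplier uses the entire order history.

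Several of our tools come from elsewhere. Proposition 1 below is a completion of squares of the Wiener–Hopf type (Whittle 1963). The recurrence (6) is the map of McMillan (1971), which is also a stationary Ablowitz–Ladik equation. Geronimo, Gesztesy and Holden (2005) develop the general link between such equations, the recursion (2) and theta functions. Zhedanov (2007) studies measures whose partial autocorrelations are elliptic functions, and Van Assche (2023) proves a uniqueness theorem for a non-autonomous version of (6). We know of no earlier work in which this structure solves an inventory or forecasting design problem.

Our results are the following.

1. Theorem 2 reduces the optimization over policies and forecasting rules to a boundary value problem for the McMillan map, and shows that this problem has exactly one solution.
2. Theorem 3 solves (1) in closed form.
3. Corollary 1 gives the trade-off between delay and forecast error for a fixed window. Theorem 4 replaces the bound (3) by exact asymptotics for every $\kappa$.

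## 4. Information Delay and Best Responses

We first put a price $\mu>0$ on the squared forecast error. Define
$$L_\mu(\psi,P)=\sigma_{\rm I}^2(\psi)-1+\mu\|P\psi\|^2,\qquad J_n(\mu)=\inf_{\psi\in\Psi,\ P\in\mathcal P_n}L_\mu(\psi,P).$$
For $P\in\mathcal P_n$, the Fejér–Riesz theorem gives a unique real polynomial $A_P$, of degree at most $n+1$ and without zeros in the closed unit disk, such that
$$|A_P|^2=1+\mu|1-z|^2|P|^2\ \text{ on the unit circle},\qquad A_P(1)=1.\tag{4}$$

**Proposition 1.** *For every $\psi\in\Psi$ and $P\in\mathcal P_n$,*
$$L_\mu(\psi,P)=\mathcal{GD}(1/A_P)+\Big\|\frac{A_P\psi-1}{1-z}\Big\|^2,\qquad \mathcal{GD}(1/A_P)=\int\frac{\log|A_P|^2}{|1-z|^2}.\tag{5}$$

The retailer's best response to the rule $P$ is therefore $1/A_P$, and the resulting value of $L_\mu$ equals its group delay. By (4), this response amplifies demand at no frequency. For $P=1$ it is exponential smoothing, one of the rules studied by Balakrishnan et al. (2004).

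The difficulty is that the supplier's rule depends in turn on the policy. Call $(\psi,P)$ an *equilibrium* if each component minimizes $L_\mu$ given the other.

**Theorem 2.** *Let $n\ge1$ and $\mu>0$.*

*(i) There is exactly one equilibrium, and it is the unique minimizer of $L_\mu$. Starting from any $P\in\mathcal P_n$, alternating best responses converge to it, in the sense that the coefficients of $P$ and $A_P$ converge.*

*(ii) Put $\beta_0=1$ and $\beta_{n+1}=0$. There is exactly one choice of $\nu>0$ and $\beta_1,\dots,\beta_n\in(-1,1)$ such that*
$$(1-\beta_k^2)(\beta_{k-1}+\beta_{k+1})=2\nu\beta_k\qquad(1\le k\le n),\tag{6}$$
$$2\mu\nu\prod_{k=1}^n(1-\beta_k^2)=1.\tag{7}$$
*It satisfies $1>\beta_1>\dots>\beta_n>0$.*

*(iii) Let $\lambda=\big((1+\nu)^2-\beta_n^2\big)^{-1/2}$. The equilibrium policy $\psi_\mu$ is the AR$(n+1)$ policy with partial autocorrelations*
$$\alpha_k=(-1)^{k-1}\beta_k\quad(1\le k\le n),\qquad \alpha_{n+1}=\frac{(-1)^n\lambda\beta_n}{1+\lambda(1+\nu)}.\tag{8}$$
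*With $T=\sum_{k=0}^{n}\beta_k\beta_{k+1}$, its group delay is*
$$\mathcal{GD}(\psi_\mu)=J_n(\mu)=\frac\lambda2\big(n+2+(n+1)\nu+T\big)-\frac{n+1}2,\tag{9}$$
*and*
$$\operatorname{Var}(O_t)=\lambda\nu,\qquad \sigma_{{\rm S},n}^2=\frac{\lambda}{2\mu},\qquad \sigma_{\rm I}^2=1+J_n(\mu)-\frac\lambda2.\tag{10}$$

Note that $\alpha_{n+1}\ne0$. One might expect the retailer to use an AR$(n)$ rule, which the supplier could forecast as well from $n$ orders as from the whole past. This is never optimal. Under $\psi_\mu$ the supplier would gain from remembering one more order, and would gain nothing from any beyond that.

## 5. The Optimal Autoregressive Policy

We now solve (6) and return to problem (1). For $r\in(-1,1)$ define
$$c(u)=\sum_{j\ge0}r^{j(j+1)/2}\cos\big((2j+1)u\big),\qquad s(u)=c\big(\tfrac\pi2-u\big).$$
Up to a common factor, these are Jacobi's $\vartheta_2$ and $\vartheta_1$ with nome $\sqrt r$. The nome is imaginary when $r<0$, and at $r=0$ the two functions are the cosine and the sine. Put $M=n+2$ and $x=\pi/(2M)$, and define
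$$\beta_k=\frac{s(x)\,c((k+1)x)}{c(x)\,s((k+1)x)},\qquad \nu=\frac{c(0)^3s(2x)}{2c(x)^3s(x)},\qquad \mu=\Big(\frac{c(x)}{c(0)}\Big)^{2M}.\tag{11}$$
With $\lambda$ as in Theorem 2, define also
$$\xi=\frac{c(0)\,s(x)\,c'(x)}{s'(0)\,c(x)^2},\qquad J=\frac12+\frac M2\big(\lambda(1+\nu+\xi)-1\big).\tag{12}$$

**Theorem 3.** *Let $n\ge1$ and $\kappa>0$.*

*(i) For every $r\in(-1,1)$, the numbers (11) are the solution described in Theorem 2(ii), and $J=J_n(\mu)$. Every $\mu>0$ arises from some $r$.*

*(ii) Problem (1) has exactly one optimal policy. The equation*
$$\kappa^2\mu\lambda=2+2J-\lambda\tag{13}$$
*has a root $r\in(-1,1)$. For any such root, the optimal policy is the AR$(n+1)$ policy given by (8) and (11). Its group delay is $J$, and*
$$\mathcal C_n^*=\sqrt{(\kappa^2+1/\mu)(1+J)}.$$

**Example 1.** For $n=1$, equations (6) and (7) give $\nu=(1-\beta_1^2)/(2\beta_1)$ and $\mu=\beta_1/(1-\beta_1^2)^2$. Then (13) becomes $\kappa^2\beta_1^2=(1+2\beta_1)(1-\beta_1^2)^2$. At $\kappa=1$ we get $\beta_1\approx0.7309$, which corresponds to $r\approx-0.262$. The optimal policy is
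$$O_t\approx0.9519\,O_{t-1}-0.3025\,O_{t-2}+0.3505\,D_t .$$
Its cost is $1.606$, against $\mathcal C^*\approx1.507$. A supplier who remembers a single order thus raises the optimal cost by about $6.6\%$. With two orders the figure is about $4.1\%$. $\diamond$

With full memory and $\kappa<\sqrt5$, the limiting optimal MSFE is $\frac14e^{-2\gamma}=\frac14e^{1-2\mathcal{GD}(\psi^\infty)}$. A finite window turns this exponential law into a power law.

**Corollary 1.** *Fix $n\ge1$ and let $\kappa\to0$. The group delay $J$ of the optimal policy tends to infinity, and*
$$\sigma_{{\rm S},n}^2\sim\Big(\frac{n+1}{2J}\Big)^{2n+1},\qquad \sigma_{\rm I}^2\sim\frac{2n+1}{2n+2}\,J,\qquad \mathcal C_n^*\sim(2n+2)\Big(\frac{\kappa}{2\sqrt{2n+1}}\Big)^{\frac{2n+1}{2n+2}}.$$

### 5.1. The Cost of Finite Memory

We next fix $\kappa$ and let the window grow. Halphen's constant $\Lambda=0.1076539\ldots$ is the unique root in $(0,1)$ of
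$$\sum_{j\ge0}(2j+1)^2(-\Lambda)^{j(j+1)/2}=0.$$
It is best known as the rate of best rational approximation to $e^{-t}$ on $[0,\infty)$ (Gonchar and Rakhmanov 1987; Finch 2003, Section 4.5). Let
$$K=\frac\pi2\,\frac{s'(0)}{c(0)}\bigg|_{r=-\Lambda}=2.3210\ldots$$

**Theorem 4.** *Fix $\kappa>0$ and let $n\to\infty$.*

*(i) If $\kappa<\sqrt5$, then, with $\gamma$ as in Theorem 1,*
$$\mathcal C_n^*-\mathcal C^*=e^{-\gamma}\Big(\frac{\gamma^2}{4n}+\frac{\sqrt2\,\gamma^{3/2}}{3n^{3/2}}\Big)+O(n^{-2}).$$

*(ii) If $\kappa=\sqrt5$, then*
$$\mathcal C_n^*-\mathcal C^*\sim\frac{K^4}{48\,n^3}=\frac{0.6046\ldots}{n^3}.$$

*(iii) If $\kappa>\sqrt5$, then, with $\mu_\kappa=1/(\sqrt{\kappa^2-1}-1)<1$,*
$$\mathcal C_n^*-\mathcal C^*\sim\tfrac12(1-\mu_\kappa)^3\mu_\kappa^{2n+2}.$$

Halphen's constant enters for a simple reason. At the threshold the optimal price $\mu$ tends to one. By (11), $\log\mu$ is proportional to $c''(0)$ to leading order, and $c''(0)=0$ is Halphen's equation.

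## 6. Discussion

With a finite window the design problem has a unique rational solution, even for cost weights where the full-memory solution is available only as a limit. The policy needs current demand and the last $n+1$ orders. Once the price $\mu$ is set by (13), the two firms can also reach it by responding to each other in turn.

The results assume i.i.d. demand, stationary linear policies, a one-period forecast horizon, and a supplier who knows the autocovariances of the orders. The reduction to the McMillan map uses the fact that $|1-z|^2$ in (4) is a trigonometric polynomial of degree one. We do not know whether correlated demand or longer lead times lead to higher-order integrable recurrences. It is also open how the policy changes when the supplier must estimate the autocovariances.

## Appendix A. Proofs

Throughout, $N=n+1$ and $M=n+2$.

**Proof of Proposition 1.** Write $A=A_P$ and $\phi=1/A$. Every admissible policy has the form $\psi=\phi+(1-z)h$ with $h\in\mathbb H^2$. Expanding the squares and using (4),
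$$L_\mu(\psi,P)=L_\mu(\phi,P)+2\operatorname{Re}\int\frac{\phi-1+(|A|^2-1)\phi}{1-z}\,\bar h+\|Ah\|^2 .$$
The fraction equals $(\bar A-1)/(1-z)=-\bar z\,\overline{(A-1)/(1-z)}$. It contains only negative powers of $z$, so the middle term vanishes. Also $Ah=(A\psi-1)/(1-z)$.

Let $F=\sum_kf_kz^k$ have real coefficients, be analytic on the closed disk and vanish at $1$. Then $-2\operatorname{Re}F=\sum_kf_k|1-z^k|^2$ on the circle. Since $\int|1-z^k|^2/|1-z|^2=k$,
$$\int\frac{-2\operatorname{Re}F}{|1-z|^2}=F'(1).$$
Taking $F=\phi-1$ gives
$$L_\mu(\phi,P)=\int\frac{|1-\phi|^2+1-|\phi|^2}{|1-z|^2}=\phi'(1).$$
Taking $F=\log\phi$ gives the second formula in (5). $\square$

**Lemma 1.** *Let $\beta_0=1$ and $\beta_{n+1}=0$, and let $\nu>0$ and $\beta_1,\dots,\beta_n\in(-1,1)$ satisfy (6).*

*(a) We have $1>\beta_1>\dots>\beta_n>0$ and $2\nu\beta_1=1-\beta_n^2$.*

*(b) If $(\tilde\nu,\tilde\beta)$ is another such solution and $\tilde\nu\ge\nu$, then $\tilde\beta_k\le\beta_k$ for all $k$.*

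**Proof.** (a) Put $b=|\beta_n|$. Then $b>0$, since otherwise (6) would force $\beta_0=0$. Multiplying (6) by $\beta_{k+1}-\beta_{k-1}$ shows that
$$(1-\beta_k^2)(1-\beta_{k+1}^2)+2\nu\beta_k\beta_{k+1}$$
does not depend on $k\in\{0,\dots,n\}$. Its value at $k=n$ is $1-b^2$, and $k=0$ gives $2\nu\beta_1=1-b^2$. Combined with (6), the invariant also gives
$$(1-\beta_k^2)\beta_{k-1}\beta_{k+1}=\beta_k^2-b^2\qquad(1\le k\le n).$$

We now know the sum and the product of $\beta_{k-1}$ and $\beta_{k+1}$. With $w_k=\beta_k\beta_{k+1}$ and $\chi=\nu+b-1$, they yield
$$(1-\beta_k^2)(\beta_{k-1}-\beta_k)(\beta_k-\beta_{k+1})=(\beta_k^2-b)^2+2\chi\beta_k^2,\tag{A1}$$
$$(1-\beta_k^2)(w_{k-1}-b)(w_k-b)=(\beta_k^2-b)^2-2b\chi\beta_k^2.\tag{A2}$$

Suppose $\chi\le0$. Then $w_0=(1-b^2)/(2\nu)\ge(1+b)/2>b$, while $w_n=0$. Let $k$ be the first index with $w_k\le b$. The left side of (A2) is nonpositive and the right side is nonnegative. Hence $w_k=b$, $\beta_k^2=b$ and $\chi=0$. But then (6) gives $w_{k-1}+w_k=2\nu b/(1-b)=2b$, which contradicts $w_{k-1}>b$.

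So $\chi>0$. By (A1), the successive differences of $\beta_0,\dots,\beta_{n+1}$ are nonzero and have the same sign. This proves (a).

(b) Suppose $m=\max_{1\le k\le n}\tilde\beta_k/\beta_k$ exceeds one and is attained at $k$. Then $\tilde\beta_j\le m\beta_j$ for $0\le j\le n+1$, so
$$2\tilde\nu=(1-\tilde\beta_k^2)\frac{\tilde\beta_{k-1}+\tilde\beta_{k+1}}{\tilde\beta_k}<(1-\beta_k^2)\frac{\beta_{k-1}+\beta_{k+1}}{\beta_k}=2\nu,$$
a contradiction. $\square$

**Proof of Theorem 2.**

*Step 1: a minimizer exists.* Let $\Gamma(P)=\mathcal{GD}(1/A_P)$. By (5), $\Gamma$ is continuous in $(\mu,P)$. Since $|A_P|\ge1$, $|1-z|^2\le4$ and $\int\log|1-z|=0$,
$$\Gamma(P)\ge\tfrac14\int\log|A_P|^2\ge\tfrac14\log\mu+\tfrac12\int\log|P|.\tag{A3}$$
By Jensen's formula, the coefficients of $P$ are at most $2^n\exp\int\log|P|$ in absolute value. So $\Gamma$ has compact sublevel sets and attains its minimum. By Proposition 1, $L_\mu$ has a minimizer. Every minimizer is an equilibrium.

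*Step 2: every equilibrium satisfies (6)–(8).* Let $(1/A,P)$ be an equilibrium, and apply (2) to $\psi=1/A$. Then $P=P_n$. Also $A=P_N/\sigma_N$, because $\|Q/A\|\ge1/A(0)$ for $Q\in\mathcal P_N$, with equality at $Q=A/A(0)$.

On the circle put $F_k=z^{-k/2}P_k/\sigma_k$ and $G_k=z^{-1/2}F_k$. Then (2) reads
$$F_k=\frac{G_{k-1}-\alpha_k\bar G_{k-1}}{\sqrt{1-\alpha_k^2}}.\tag{A4}$$
Define $\lambda=2\mu\sigma_n^2$. Equation (4) becomes
$$|F_N|^2-\lambda(1-\cos\theta)|F_n|^2=1.\tag{A5}$$

Set $a_0=-1$, $a_k=\alpha_k$ for $1\le k\le n$, and $a_{n+1}=0$. For $0\le k\le n$, the coefficient of $z^k$ in $P_k$ is $-a_k$. We claim that for $k=n,\dots,0$ there are real numbers $p_k,q_k$ such that
$$(p_k+\cos\theta)|F_k|^2+\operatorname{Re}\big[(q_kz^{-1}-a_{k+1})F_k^2\big]=\frac1\lambda.\tag{A6}$$
Whenever (A6) holds, the coefficient of $z^{-k-1}$ on the left, which is $(q_k-a_k)/(2\sigma_k^2)$, must vanish. Hence $q_k=a_k$.

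For $k=n$, substituting (A4) into (A5) gives (A6) with
$$\lambda(1+p_n)=\frac{1+\alpha_N^2}{1-\alpha_N^2},\qquad \lambda q_n=\frac{-2\alpha_N}{1-\alpha_N^2}.\tag{A7}$$
Suppose (A6) holds for some $k\ge1$. Write $a=a_k$ and $G=G_{k-1}$. By (A4),
$$(1-a^2)|F_k|^2=(1+a^2)|G|^2-2a\operatorname{Re}G^2,\qquad (1-a^2)F_k^2=G^2-2a|G|^2+a^2\bar G^2 .$$
Since $q_k=a$, the left side of (A6), multiplied by $1-a^2$, equals
$$\big[(1+a^2)p_k+2aa_{k+1}+(1-a^2)\cos\theta\big]|G|^2-\operatorname{Re}\Big\{\big[2ap_k+(1+a^2)a_{k+1}+a(1-a^2)z\big]G^2\Big\}.$$
As $G^2=z^{-1}F_{k-1}^2$, this proves (A6) for $k-1$, with
$$p_{k-1}=\frac{(1+a_k^2)p_k+2a_ka_{k+1}}{1-a_k^2},\qquad a_{k-1}=q_{k-1}=-\frac{2a_kp_k+(1+a_k^2)a_{k+1}}{1-a_k^2}.$$

These two formulas give $p_{k-1}+a_{k-1}a_k=p_k+a_ka_{k+1}$. Thus $p_k=\nu-a_ka_{k+1}$, where $\nu:=p_n$. The second formula becomes
$$(1-a_k^2)(a_{k-1}+a_{k+1})=-2\nu a_k,$$
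which is (6) for $\beta_k=(-1)^{k-1}a_k$.

At $k=0$, (A6) says $\sigma_0^2=\lambda\nu$, so $\nu>0$. Together with $\lambda=2\mu\sigma_n^2$ and (2), this gives (7). Finally, (A7) with $q_n=a_n$ gives $\lambda^2\big((1+\nu)^2-\beta_n^2\big)=1$ and the value of $\alpha_N$ in (8).

*Step 3: uniqueness and convergence.* By Lemma 1, $\nu$ determines the solution of (6), and $\nu\prod_k(1-\beta_k^2)$ is strictly increasing in $\nu$ along solutions. So (6)–(7) has at most one solution. With Steps 1 and 2, this proves (ii), (8) and the uniqueness statements in (i). The identity $\mathcal{GD}(\psi_\mu)=J_n(\mu)$ and the formulas (10) follow from Step 2 and Proposition 1. The same comparison shows that
$$\nu\text{ is decreasing in }\mu,\quad\text{and }\beta_n\text{ and }\lambda\text{ are nondecreasing in }\mu.\tag{A8}$$

Let $RP$ be the supplier's best response to $1/A_P$. The map $R$ is continuous, and
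$$\Gamma(RP)\le L_\mu(1/A_P,RP)\le\Gamma(P),$$
with equality throughout only if $RP=P$. The iterates stay in a compact sublevel set. Each limit point satisfies $\Gamma(RP)=\Gamma(P)$, so it is the equilibrium rule. The iterates therefore converge, and so do the spectral factors $A_P$.

*Step 4: the group delay.* Write $F_N=U+iW$ and $\tau=(1-\alpha_N)/(1+\alpha_N)$. By (A4), $U=\tau^{1/2}\operatorname{Re}G_n$ and $W=\tau^{-1/2}\operatorname{Im}G_n$. So (A5) is a Pell-type equation:
$$R_1U^2+R_2W^2=1,\qquad R_1=1-\frac\lambda\tau(1-\cos\theta),\quad R_2=1-\lambda\tau(1-\cos\theta).$$
As in the classical treatment of Zolotarev's polynomials (Akhiezer 1990), we differentiate it. With primes denoting $d/d\theta$, put $X=2R_1U'+R_1'U$ and $Y=2R_2W'+R_2'W$. Then $UX+WY=0$. The function $H=R_2WX-R_1UY$ is an even trigonometric polynomial in $\theta$, and $HU=-Y$.

At $\theta=0$ we have $U=R_2=1$, $W=0$ and $W'=-\mathcal{GD}(\psi_\mu)-N/2$. So $H$ takes the value $2\,\mathcal{GD}(\psi_\mu)+N$ there.

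We now compute $H$ by expanding in increasing powers of $z$. By (2), $P_n=1-Tz+O(z^2)$ and $z^NP_n(1/z)=-a_nz+O(z^2)$. Therefore
$$\frac{iW}{U}=\frac{1+2a_nz+O(z^2)}{\tau},\qquad z\,\partial_z\log W=-\frac N2-(T-a_n)z+O(z^2).$$
By (A7), $1/\tau=\lambda(1+\nu-a_n)$, so $R_2/\tau=\lambda(\cos\theta+\nu-a_n)$. Using $d/d\theta=iz\,\partial_z$,
$$\begin{aligned}H&=-\frac{iW}{U}\big(2R_2\,z\,\partial_z\log W+z\,\partial_zR_2\big)\\&=\lambda\big(1+2a_nz+O(z^2)\big)\Big(\frac M{2z}+N\nu+T-Ma_n+O(z)\Big)\\&=\lambda\Big(\frac M{2z}+N\nu+T+O(z)\Big).\end{aligned}$$
Since $H$ is even, $H=\lambda(M\cos\theta+N\nu+T)$. Setting $\theta=0$ gives (9). $\square$

**Proof of Theorem 3.**

*Step 1: the theta quotients solve (6)–(7).* We use the product formula and two addition formulas for theta functions (Whittaker and Watson 1927, Chapter 21):
$$c(u)=\cos u\prod_{j\ge1}(1-r^j)(1+2r^j\cos2u+r^{2j}),\tag{A9}$$
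$$c(0)^2s(u+v)s(u-v)=s(u)^2c(v)^2-c(u)^2s(v)^2,\tag{A10}$$
$$c(u+v)s(u-v)+c(u-v)s(u+v)=s(u)c(u)\,\frac{c(0)s(2v)}{s(v)c(v)}.\tag{A11}$$
By (A9), $c>0$ on $[0,\pi/2)$ and $s>0$ on $(0,\pi/2]$. Since $Mx=\pi/2$, formula (11) gives $\beta_0=1$ and $\beta_{n+1}=0$.

For $1\le k\le n$, take $u=(k+1)x$ and $v=x$. Then (A10) and (A11) give
$$1-\beta_k^2=\frac{c(0)^2s(u-x)s(u+x)}{c(x)^2s(u)^2}>0,\qquad \beta_{k-1}+\beta_{k+1}=\frac{c(0)s(2x)\,s(u)c(u)}{c(x)^2s(u-x)s(u+x)}.$$
The product of these two expressions is $2\nu\beta_k$, which is (6). The first expression telescopes. Using $s(Mx)=c(0)$ and $s((M-1)x)=c(x)$,
$$\prod_{k=1}^n(1-\beta_k^2)=\Big(\frac{c(0)}{c(x)}\Big)^{2n+1}\frac{s(x)}{s(2x)},$$
which is (7).

To evaluate $T$, put $f=c/s$ and $Z=s'/s$. Then
$$f(u)f(u+x)=\frac{c(0)f(x)}{s'(0)}\Big(Z(u)-Z(u+x)+\frac{c'(x)}{c(x)}\Big).$$
Indeed, for $r\ne0$ both sides are elliptic in $u$, have the same simple poles and residues, and vanish at $u=\pi/2$. The case $r=0$ follows by continuity. Summing over $u=x,2x,\dots,Nx$ and using $Z(\pi/2)=0$,
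$$T=\frac{c(0)}{s'(0)f(x)}\Big(Z(x)-\frac{c'(x)}{c(x)}\Big)+M\xi .$$
Differentiating (A11) in $u$ at $u=0$ shows that the first term equals $\nu$. So $T=\nu+M\xi$, and (9) becomes (12).

*Step 2: every $\mu$ occurs.* For $r=e^{-a}$, Poisson summation shows that $c(u)$ is a positive multiple of $\sum_{j\in\mathbb Z}(-1)^je^{-2(u-j\pi)^2/a}$. Put $\eta=\pi^2/(aM)$ and $\varepsilon=e^{-2M\eta}$. Up to one common factor independent of $y$,
$$\begin{aligned}c(yx)&=e^{-\eta y^2/(2M)}\Big(1+2\sum_{j\ge1}(-1)^j\varepsilon^{j^2}\cosh(2j\eta y)\Big),\\ s(yx)&=2\varepsilon^{1/4}e^{-\eta y^2/(2M)}\sum_{j\ge0}(-1)^j\varepsilon^{j(j+1)}\sinh\big((2j+1)\eta y\big).\end{aligned}\tag{A12}$$

For $r=-e^{-a}$, the defining series gives $\sqrt2\,c(u;r)=c(u+\frac\pi4;|r|)+c(u-\frac\pi4;|r|)$. Put $\delta=\pi^2/(2aM)$ and, in this case, $\varepsilon=e^{-2M\delta}$. Again up to a common factor,
$$\begin{aligned}c(yx)&=e^{-\delta y^2/M}\sum_{j\ge0}(-\varepsilon)^{j(j+1)/2}\cosh\big((2j+1)\delta y\big),\\ s(yx)&=e^{-\delta y^2/M}\sum_{j\ge0}(-1)^j(-\varepsilon)^{j(j+1)/2}\sinh\big((2j+1)\delta y\big).\end{aligned}\tag{A13}$$

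As $r\to1$, we get $\log\mu=-\eta+o(1)\to-\infty$. As $r\to-1$, we get $\log\mu=2M\log\cosh\delta-2\delta+o(1)\to\infty$. Continuity in $r$ completes the proof of (i).

*Step 3: from $\mu$ to $\kappa$.* By Cauchy–Schwarz, every policy satisfies
$$(\kappa\sigma_{\rm I}+\sigma_{{\rm S},n})^2=\min_{\mu>0}\,(\kappa^2+1/\mu)(\sigma_{\rm I}^2+\mu\sigma_{{\rm S},n}^2).$$
Hence
$$(\mathcal C_n^*)^2=\inf_{\mu>0}g_n(\mu),\qquad g_n(\mu)=(\kappa^2+1/\mu)\big(1+J_n(\mu)\big),\tag{A14}$$
and the optimal policies are exactly the $\psi_\mu$ for which $\mu$ minimizes $g_n$.

The function $J_n$ is concave, and $\sigma_{{\rm S},n}^2(\psi_\mu)=\lambda/(2\mu)$ is a supergradient at $\mu$. This supergradient is continuous, because the minimizer of $\Gamma$ is unique and, by (A3), locally bounded in $\mu$. So $J_n'=\lambda/(2\mu)$. By (A8), $J_n(\mu)\to\infty$ as $\mu\to\infty$. Thus $g_n$ tends to infinity at both ends of $(0,\infty)$ and has a minimizer. Moreover
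$$g_n'=J_n'\,(\kappa^2-\mathcal K_n),\qquad \mathcal K_n(\mu)=\frac{2+2J_n(\mu)-\lambda}{\mu\lambda}.$$
It remains to show that $\mathcal K_n$ is strictly decreasing.

Let $e_k=1-\sum_{j<k}\psi_j$, so that $\sigma_{\rm I}^2=\sum_{k\ge0}e_k^2$. Then
$$1=\sum_k(e_k^2-e_{k+1}^2)=\sum_k\psi_k(e_k+e_{k+1})\le2\|\psi\|\,\sigma_{\rm I}.$$
For $\psi_\mu$ we have $\|\psi_\mu\|^2=\lambda\nu$ and $\lambda^{-2}=(1+\nu)^2-\beta_n^2>2\nu$. Therefore $2\sigma_{\rm I}^2\ge1/(2\lambda\nu)>\lambda$.

Fix $\mu_1$, with corresponding value $\lambda_1$. By (A8), for $\mu\ge\mu_1$,
$$\mathcal K_n(\mu)\le\frac{2+2J_n(\mu)-\lambda_1}{\mu\lambda_1},$$
with equality at $\mu_1$. The derivative of the right side at $\mu_1$ is $(\lambda_1-2\sigma_{\rm I}^2)/(\mu_1^2\lambda_1)<0$. So the continuous function $\mathcal K_n$ has a negative upper right derivative everywhere, and it is strictly decreasing.

Hence $g_n$ has exactly one minimizer, the root of $\mathcal K_n(\mu)=\kappa^2$. This equation is (13). $\square$

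**Proof of Corollary 1.** By the preceding step, $\mathcal K_n$ is a decreasing bijection of $(0,\infty)$, so $\mu\to\infty$ as $\kappa\to0$. By (6), $1-\beta_k^2\ge\nu\beta_n$. Then (7) gives $2\mu\nu^{n+1}\beta_n^n\le1$, and (A8) gives $\nu\to0$.

By Lemma 1(a), $\beta_k\to1$ for $k\le n$, and $\lambda^{-2}=2\nu+\nu^2+2\nu\beta_1\sim4\nu$. By (6), $1-\beta_k^2\sim\nu$ for $k<n$, and $1-\beta_n^2\sim2\nu$. Now (7), (9) and (10) give
$$J\sim(n+1)\lambda,\qquad \sigma_{\rm I}^2\sim(n+\tfrac12)\lambda,\qquad \sigma_{{\rm S},n}^2\sim2\lambda\nu^{n+1}\sim(2\lambda)^{-(2n+1)}.$$
By (13), $\kappa=2\sigma_{\rm I}\sigma_{{\rm S},n}/\lambda\sim2\sqrt{2n+1}\,(2\lambda)^{-(n+1)}$. Eliminating $\lambda$ gives the three statements. $\square$

For Theorem 4, define $J_\infty(\mu)=\mu/(1+\mu)$ for $\mu\le1$ and $J_\infty(\mu)=\frac12+\frac14\log\mu$ for $\mu\ge1$. Let $\Delta_n=J_n-J_\infty$.

**Lemma 2.** *As $n\to\infty$, the following hold.*

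*(a) Uniformly on compact subsets of $(1,\infty)$,*
$$\Delta_n(\mu)=\frac{(\log\mu)^2}{16n}+\frac{(\log\mu)^{3/2}}{6n^{3/2}}+O(n^{-2}).$$

*(b) If $n\log\mu_n\to0$, then $\Delta_n(\mu_n)\sim K^4/(48n^3)$.*

*(c) Uniformly on compact subsets of $(0,1)$,*
$$\Delta_n(\mu)\sim\frac{(1-\mu)^3}{1+\mu}\,\mu^{2n+3}.$$

**Proof.** By Theorem 3(i), we may use any $r$ that produces the given $\mu$.

(a) Use (A13), with $M\delta^2$ in a compact subset of $(0,\infty)$. Then $\varepsilon$ is smaller than every power of $1/M$. Up to errors with the same property, (11) and (12) give
$$\log\mu=2M\log\cosh\delta-2\delta,\qquad \nu=\operatorname{sech}^2\delta,\qquad \beta_n=\tanh^2\delta,$$
$$\lambda=\tfrac12\cosh\delta,\qquad \xi=\tanh^2\delta-\tfrac2M\tanh\delta,\qquad J=\tfrac12+\tfrac M2(\cosh\delta-1)-\tfrac12\sinh\delta .$$
By the intermediate value theorem, the given $\mu$ is produced by such a $\delta$, and
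$$M\delta^2=\log\mu+2\sqrt{(\log\mu)/M}+O(1/M).$$
Also
$$\Delta_n=\tfrac M2(\cosh\delta-1-\log\cosh\delta)-\tfrac12(\sinh\delta-\delta)+O(M^{-2})=\frac{M\delta^4}{16}-\frac{\delta^3}{12}+O(M^{-2}).$$
Substituting for $\delta$ gives (a).

(b) Keep $r$ in a compact neighborhood of $-\Lambda$, and put $\omega=(s'(0)/c(0))^4$. Define $m_2$, $m_4$ and $d_2$ by
$$\log\frac{c(u)}{c(0)}=\frac{m_2u^2}2+\frac{m_4u^4}{24}+O(u^6),\qquad \frac{c(0)s(u)}{s'(0)c(u)}=u\Big(1+\frac{d_2u^2}2+O(u^4)\Big).$$
The $v^2$ terms of (A10), with $u$ replaced by $\pi/2-u$, give $(\log c)''=m_2-\sqrt\omega\,s^2/c^2$. So $m_4=-2\omega$. Expanding (11) and (12) in $x$,
$$\nu=1+\tfrac32d_2x^2+O(x^4),\qquad \beta_n^2=\omega x^4+O(x^6),\qquad \lambda(1+\nu)=1+\tfrac18\omega x^4+O(x^6),$$
$$\lambda\xi=\tfrac12m_2x^2+\big(\tfrac1{12}m_4-\tfrac18m_2d_2\big)x^4+O(x^6).$$
Consequently
$$M\log\mu=\frac{\pi^2m_2}4+O(M^{-2}),\qquad J-\frac12-\frac{\log\mu}4=Mx^4\Big(\frac{\omega}{48}-\frac{m_2d_2}{16}\Big)+O(M^{-5}).$$

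By the definition of $\Lambda$, the only zero of $m_2=c''(0)/c(0)$ in $(-1,0)$ is $r=-\Lambda$. By (A9),
$$m_2=-1-8\sum_{j\ge1}\frac{r^j}{(1+r^j)^2}.$$
This equals $-1$ at $r=0$. It tends to $+\infty$ as $r\to-1$, as one sees by pairing consecutive terms. So $m_2$ changes sign at $-\Lambda$, and the intermediate value theorem gives $r_n\to-\Lambda$ producing $\mu_n$.

Along this sequence $m_2\to0$ and $M^4x^4\omega\to K^4$. Since $J_\infty(\mu)=\frac12+\frac14\log\mu+O(|\log\mu|^3)$ near $\mu=1$, (b) follows.

(c) Use (A12), with $\eta$ in a compact subset of $(0,\infty)$. Put $\zeta=4\varepsilon\sinh^2\eta$ and $\rho=\tanh(\eta/2)$. Up to errors $O(M\varepsilon^2)$,
$$\log\mu=-\eta-2M\zeta,\qquad \nu=(1+3\zeta)\cosh\eta,\qquad \beta_n^2=4\zeta\sinh^2\eta,$$
$$\xi=-\frac{(1+\zeta)\sinh\eta}{M}-2\zeta\cosh\eta,\qquad \lambda(1+\nu)=1+2\zeta\rho^2,\qquad \lambda=\frac{1+\zeta(\rho^2-3)/2}{1+\cosh\eta}.$$
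The first formula and the intermediate value theorem supply an $\eta$ for the given $\mu$. Up to errors $O(M^2\varepsilon^2)$,
$$J=\frac{1-\rho}2-\frac{M\zeta(1-\rho^2)}2+\frac{\zeta\rho(1-\rho^2)}4,\qquad \frac{\mu}{1+\mu}=\frac{1-\rho}2-\frac{M\zeta(1-\rho^2)}2 .$$
Thus $\Delta_n\sim\zeta\rho(1-\rho^2)/4$. Finally, $\rho\sim(1-\mu)/(1+\mu)$ and $\zeta\sim(1-\mu^2)^2\mu^{2M-2}$, which gives (c). $\square$

**Proof of Theorem 4.** The sequence $J_n(\mu)$ is nonincreasing in $n$, and by Lemma 2 its limit is $J_\infty(\mu)$. So $\Delta_n\ge0$. By (A14), $(\mathcal C^*)^2=\inf g_\infty$, where $g_\infty=(\kappa^2+1/\mu)(1+J_\infty)$.

Direct differentiation gives $g_\infty'=J_\infty'\,(\kappa^2-\mathcal K_\infty)$, where
$$\mathcal K_\infty(\mu)=1+(1+1/\mu)^2\quad(\mu\le1),\qquad \mathcal K_\infty(\mu)=\frac{5+\log\mu}{\mu}\quad(\mu\ge1).$$
Since $\mathcal K_\infty$ decreases from $\infty$ to $0$ with negative derivative, $g_\infty$ has a unique minimizer $\mu_\kappa$. Moreover, for some $c_0>0$,
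$$g_\infty(\mu)-g_\infty(\mu_\kappa)\ge c_0\min\{1,(\mu-\mu_\kappa)^2\}.\tag{A15}$$
For $\kappa<\sqrt5$ we find $\mu_\kappa=e^{2\gamma}$ and $\mathcal C^*=(3+\gamma)e^{-\gamma}$. For $\kappa\ge\sqrt5$ we find $\mu_\kappa=1/(\sqrt{\kappa^2-1}-1)$ and $\mathcal C^*=1+\sqrt{\kappa^2-1}$.

Let $\mu_n$ minimize $g_n$. Put $h_n=\mu_n-\mu_\kappa$ and $E_n(\mu)=(\kappa^2+1/\mu)\Delta_n(\mu)$, so that $g_n=g_\infty+E_n$. By (A15),
$$c_0\min\{1,h_n^2\}+E_n(\mu_n)\le(\mathcal C_n^*)^2-(\mathcal C^*)^2\le E_n(\mu_\kappa).\tag{A16}$$
In particular $h_n=O(\Delta_n(\mu_\kappa)^{1/2})$.

If $\kappa=\sqrt5$, then $h_n=O(n^{-3/2})$. If $\kappa>\sqrt5$, then $h_n$ is exponentially small. In both cases Lemma 2 gives $E_n(\mu_n)\sim E_n(\mu_\kappa)$, so the middle term of (A16) is asymptotic to $E_n(\mu_\kappa)$.

If $\kappa<\sqrt5$, Lemma 2(a) gives $E_n(\mu_n)=E_n(\mu_\kappa)+O(|h_n|/n+n^{-2})$. Since $c_0h_n^2-O(|h_n|/n)\ge-O(n^{-2})$, the middle term of (A16) equals $E_n(\mu_\kappa)+O(n^{-2})$.

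It remains to divide by $\mathcal C_n^*+\mathcal C^*=2\mathcal C^*+O(1/n)$. The factor $(\kappa^2+1/\mu_\kappa)/(2\mathcal C^*)$ equals $e^{-\gamma}$ for $\kappa<\sqrt5$ and $(1+\mu_\kappa)/(2\mu_\kappa)$ for $\kappa\ge\sqrt5$. Multiplying by the expressions in Lemma 2 gives (i)–(iii). $\square$
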